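\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On the gradient-norm bound for Bayesian deep nets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian bounds for unbounded losses depend on an exponential moment of the generalization gap. For class-conditional Gaussian data, Adi, Nemcovsky, Schwing and Hazan control this moment by the input gradient of the loss. However, their proof imports the Gaussian log-Sobolev inequality, which holds all of the difficulty. We give a self-contained proof: write the Gaussian input as a sum of $n$ independent Gaussians, apply $\log u\le u-1$, and let $n$ grow. It yields the optimal constant $1/2$ in place of $2$. The original statement omits two hypotheses without which it is false. Our bound needs neither, and it implies the original bound when they hold.
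\end{abstract}

\section{Introduction}

Deep classifiers are usually trained with the negative log-likelihood (NLL) loss. This loss is unbounded, and its Lipschitz constant grows with the weights, so classical PAC-Bayesian bounds do not cover it. The main theorem of \citet[Theorem~2]{Adi20} replaces these worst-case quantities by a weighted average of the squared gradient of the loss with respect to the input.

Their proof reduces the theorem to the Gaussian log-Sobolev inequality, which it then cites. Section~\ref{sec:compare} shows that the theorem implies that inequality in return, so the citation is the whole difficulty. The standard ways to fill it in use a diffusion semigroup, stochastic calculus, mass transport, or a two-point inequality followed by the central limit theorem.

In this work we prove the theorem with none of these tools. We split the input into $n$ small independent Gaussian summands and compare the loss with its value when one summand is deleted. One application of $\log u\le u-1$ bounds the quantity of interest in terms of this difference. As $n$ grows, the difference becomes a directional derivative. Only first derivatives appear, so ReLU nets need no smoothing.

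The statement itself requires a correction. Read literally, it is false: the class covariances must be normalized, and the variation of the loss between labels must be accounted for (Section~\ref{sec:linear}). We prove a bound for arbitrary covariances and labels. It contains the original inequality under these two missing hypotheses, and it also contains the corrected version of \citet{Gat22}.

\section{Related work}

PAC-Bayesian bounds for unbounded losses were obtained under tail assumptions by \citet{Alquier16} and \citet{Germain16}. Input gradients appear in the bounds of \citet{Adi20}, \citet{Gat22} and \citet{Casado24}. Closest to our statement is Lemma~3.3 of \citet{Gat22}, which has the constant $1/2$ for diagonal covariances and balanced labels. Our label term comes from the decomposition in their Lemma~3.2. These works cite or assume a log-Sobolev inequality. In contrast, we prove everything we use.

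The Gaussian log-Sobolev inequality has many proofs. \citet{Gross75} tensorizes a two-point inequality and applies the central limit theorem. \citet{Bakry85} differentiate the entropy along the Ornstein--Uhlenbeck semigroup, and \citet{Ledoux19} reports that Gross regarded this proof as the simplest. Other proofs use It\^o calculus \citep{Capitaine97}, the Pr\'ekopa--Leindler inequality \citep{Bobkov00} or a transport map \citep{Cordero02}. We take the idea of many small summands from Gross. Our summands are themselves Gaussian, like the Brownian increments of \citet{Capitaine97}; see also \citet{Chafai04} on infinitely divisible laws.

The entropy method supplies our remaining ingredients. Our first step is Herbst's identity \citep{Ledoux99}, used as in \citet{Adi20}. The ratios in our second step are those of Kwapie\'n's proof of the subadditivity of entropy \citep[Proposition~1]{Ledoux19}. The resulting Eq.~\eqref{eq:finite} is a case of an inequality of \citet{Massart00}; see \citet[Theorem~6.6]{Boucheron13}. Our contribution is the shortcut: for Gaussian summands this elementary estimate already tends to the sharp bound, so the two-point inequality and the central limit theorem can both be dropped. We know of no written account of this shortcut, although it may be known to specialists.

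\section{Background}

Let $D$ be a distribution of pairs $(x,y)\in\R^d\times\{1,\dots,k\}$ in which every label has positive probability, and let $S\sim D^m$ be a training set. For parameters $w$ and a measurable loss $\ell(w,x,y)$, write $L_D(w)=\E_D\,\ell(w,x,y)$ and $L_S(w)=\frac1m\sum_{i=1}^m\ell(w,x_i,y_i)$. For a prior $p$ and $\lambda>0$, the \emph{complexity term} is
\[
C(\lambda,p)=\log\E_{w\sim p,\,S\sim D^m}\,e^{\lambda(L_D(w)-L_S(w))}.
\]
The following result explains its role. It is not used in our proofs.

\begin{theorem}[\citealp{Alquier16}]
Fix $p$, $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$, every posterior $q$ satisfies
\[
\E_{w\sim q}L_D(w)\le\E_{w\sim q}L_S(w)+\frac{C(\lambda,p)+KL(q\|p)+\log(1/\delta)}{\lambda}.
\]
\end{theorem}

We abbreviate $\ell=\ell(w,x,y)$ and, suppressing $w$, set
\[
M(\alpha)=\E_D\,e^{-\alpha\ell},\qquad M_y(\alpha)=\E_D[e^{-\alpha\ell}\mid y].
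\]
Throughout, $L_D(w)$ and $M(\lambda/m)$ are finite. The latter is automatic for a non-negative loss. For smooth losses and Gaussian $x$ given $y$, \citet{Adi20} state that
\begin{equation}\label{eq:original}
C(\lambda,p)\le\log\E_{w\sim p}\exp\bigg(2\lambda\,\E_D\Big[\|\nabla_x\ell\|^2\int_0^{\lambda/m}\frac{e^{-\alpha\ell}}{M(\alpha)}\,d\alpha\Big]\bigg).
\end{equation}

\begin{definition}
The loss is \emph{smooth} if, for every $w$, it is locally Lipschitz in $x$ and differentiable in $x$ at $D$-almost every point. The labels are \emph{balanced} if $M_y=M$ on $[0,\lambda/m]$ for every $w$ and $y$.
\end{definition}

Every continuously differentiable loss is smooth in this sense. So is the NLL loss of a ReLU net when $x$ has a density. Balance is the hypothesis added by \citet{Gat22}.

\section{PAC-Bayesian bounds by splitting the input}

The theorem below separates two sources of fluctuation. The gradient controls the fluctuation of the loss within each class, and an explicit term $B(w)$ records the fluctuation between classes.

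\begin{theorem}\label{thm:main}
Assume that $x$ given $y$ has law $N(\mu_y,\Sigma_y)$ and that $\ell$ is smooth. Let
\[
B(w)=\lambda\int_0^{\lambda/m}\E_y\Big[\frac{M_y(\alpha)}{M(\alpha)}\log\frac{M_y(\alpha)}{M(\alpha)}\Big]\frac{d\alpha}{\alpha^2}.
\]
Then
\begin{equation}\label{eq:main}
C(\lambda,p)\le\log\E_{w\sim p}\exp\bigg(\frac\lambda2\,\E_D\Big[\|\Sigma_y^{1/2}\nabla_x\ell\|^2\int_0^{\lambda/m}\frac{e^{-\alpha\ell}}{M(\alpha)}\,d\alpha\Big]+B(w)\bigg).
\end{equation}
If the labels are balanced then $B=0$. If moreover $\Sigma_y\preceq4I$ for all $y$, in particular for identity covariances, then Eq.~\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
We reduce to a single Gaussian vector, split it into $n$ summands, and let $n\to\infty$.

\medskip\noindent\emph{Step 1: reduction.}
Fix $w$ and let $K(\alpha)=\frac1\alpha\log M(\alpha)$, so that $K(0^+)=M'(0^+)=-L_D(w)$. Put $h=e^{-\alpha\ell}$. Using the independence of the samples and then integrating $K'$, we get
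\begin{equation}\label{eq:herbst}
\log\E_S\,e^{\lambda(L_D(w)-L_S(w))}
=\lambda\big(K(\tfrac\lambda m)-K(0^+)\big)
=\lambda\int_0^{\lambda/m}\frac{\E_D[h\log(h/M(\alpha))]}{\alpha^2M(\alpha)}\,d\alpha .
\end{equation}
Write $\log(h/M)=\log(h/M_y)+\log(M_y/M)$. The second term contributes exactly $B(w)$. For the first, condition on $y$ and write $x=\mu_y+\Sigma_y^{1/2}z$ with $z\sim N(0,I)$. Then $h=e^{f(z)}$ with $\nabla f=-\alpha\Sigma_y^{1/2}\nabla_x\ell$, and $\E h=M_y(\alpha)$. It suffices to show
\begin{equation}\label{eq:goal}
\E\Big[h\log\frac{h}{\E h}\Big]\le\frac12\,\E\big[h\,\|\nabla f(z)\|^2\big].
\end{equation}
Indeed, we then average over $y$, substitute in Eq.~\eqref{eq:herbst} and exchange the non-negative integrals. Exponentiating and averaging over $w$ gives Eq.~\eqref{eq:main}. Eq.~\eqref{eq:goal} is Gross's inequality, which the earlier proofs cite at this point. We prove it directly, first for $f$ with a finite Lipschitz constant $L$.

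\medskip\noindent\emph{Step 2: splitting.}
Write $z=z_1+\dots+z_n$ with independent $z_i\sim N(0,I/n)$, and define
\[
r_i=\frac{\E[h\mid z_1,\dots,z_i]}{\E[h\mid z_1,\dots,z_{i-1}]},\qquad
\Delta_i=f(z-z_i)-f(z).
\]
The product of the $r_i$ is $h/\E h$. Hence $\log u\le u-1$, at $u=r_ie^{\Delta_i}$, gives
\[
h\log\frac h{\E h}=\sum_{i=1}^n h\log r_i\le\sum_{i=1}^n h\,\big(r_ie^{\Delta_i}-1-\Delta_i\big).
\]
Now $he^{\Delta_i}=e^{f(z-z_i)}$ does not involve $z_i$, while the average of $r_i$ over $z_i$ alone is $1$. So $r_i$ disappears when we take expectations, and by symmetry
\begin{equation}\label{eq:finite}
\E\Big[h\log\frac h{\E h}\Big]\le n\,\E\big[h\,(e^{\Delta_1}-1-\Delta_1)\big].
\end{equation}
All the expectations are finite because $f$ grows at most linearly.

\medskip\noindent\emph{Step 3: the limit.}
The right side of Eq.~\eqref{eq:finite} depends only on the law of the Gaussian pair $(z,z_1)$. Comparing covariances, we may realize this pair for all $n$ at once by
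\[
z_1=\frac{z+\sqrt{n-1}\,\xi}{n},\qquad \xi\sim N(0,I)\text{ independent of }z.
\]
Then $\sqrt n\,z_1\to\xi$, so $\sqrt n\,\Delta_1\to-\langle\nabla f(z),\xi\rangle$ almost surely, and therefore
\[
n\,h\,(e^{\Delta_1}-1-\Delta_1)\longrightarrow\tfrac12\,h\,\langle\nabla f(z),\xi\rangle^2 .
\]
Let $s=L(\|z\|+\|\xi\|)$. Since $\sqrt n\,|\Delta_1|\le s$ and $0\le e^u-1-u\le u^2e^{|u|}$, this sequence is dominated by the integrable function $s^2e^{f(0)+2s}$. The expectation of its limit is $\frac12\E[h\|\nabla f(z)\|^2]$, which proves Eq.~\eqref{eq:goal}.

If $f$ is only locally Lipschitz, we cut it off. Let $\chi(z)=\max(0,1-\|z\|/R)$ and $h_R=\chi^2h+1/R$. The function $\log h_R$ is almost everywhere differentiable. It is locally Lipschitz and constant outside a ball, hence Lipschitz. The case just proved gives
\[
\E\Big[h_R\log\frac{h_R}{\E h_R}\Big]
\le\frac12\,\E\,\frac{\chi^2h^2\,\|\chi\nabla f+2\nabla\chi\|^2}{h_R}
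\le\frac12\,\E\big[h\,(\|\nabla f\|+2/R)^2\big].
\]
We may assume that the right side of Eq.~\eqref{eq:goal} is finite, and then the last expression converges to it as $R\to\infty$. On the left, $\E h_R\to\E h$, and Fatou's lemma applies to $h_R\log h_R\ge-1/e$. This gives Eq.~\eqref{eq:goal} in general.
\end{proof}

The constant $L$ serves only to dominate a limit, so it may depend on $w$ in any way. For fixed weights, the NLL loss of a ReLU net is Lipschitz in $x$. For such nets the cutoff paragraph can be skipped.

\subsection{Linear models}\label{sec:linear}

Two one-parameter models show that Eq.~\eqref{eq:main} is sharp, and that neither extra hypothesis for Eq.~\eqref{eq:original} can be removed. In both, $p$ is uniform on $[-1,1]$.

\paragraph{Covariance.}
Take one class, $x\sim N(0,\sigma^2)$ and $\ell=wx$. Then $L_D(w)-L_S(w)\sim N(0,\sigma^2w^2/m)$, so
\[
C(\lambda,p)=\log\E_{w\sim p}\,e^{\lambda^2\sigma^2w^2/(2m)}.
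\]
This equals the right side of Eq.~\eqref{eq:main}, so the constant $1/2$ is optimal. The exponent in Eq.~\eqref{eq:original} is $2\lambda^2w^2/m$, so that inequality fails here exactly when $\sigma^2>4$. The cause is scaling rather than the sign of the loss. For any loss, replacing $x$ by $\sigma x$ and $\ell(w,x,y)$ by $\ell(w,x/\sigma,y)$ preserves $C(\lambda,p)$ and divides the exponent in Eq.~\eqref{eq:original} by $\sigma^2$.

\paragraph{Labels.}
Take two equally likely classes, $x\sim N(0,I)$ in both, and the NLL loss of the constant logits $(w,0)$. Then $\nabla_x\ell=0$, so the right side of Eq.~\eqref{eq:original} is $0$. However, the two values of the loss differ by $w$, so
\[
C(\lambda,p)=\log\E_{w\sim p}\cosh^m\!\Big(\frac{\lambda w}{2m}\Big)>0 .
\]
The original proof misses this term because it applies the Gaussian inequality to the joint law of $(x,y)$, which is not Gaussian.

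\subsection{Non-linear models}

For deep nets, \citet[Corollary~2]{Adi20} remove the integral over $\alpha$ by assuming that the loss is bounded on average. If this holds within each class, imbalance costs only an additive term of order $\lambda^2/m$. This makes explicit a relaxation suggested by \citet{Gat22}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\ell\ge0$, $\E_D[\ell\mid y]\le b$ and $\Sigma_y\preceq\sigma^2I$ for all $w$ and $y$. For $0<\lambda\le m$,
\[
C(\lambda,p)\le\frac{\lambda^2b^2}{8m}+\log\E_{w\sim p}\exp\Big(\frac{\lambda^2\sigma^2e^b}{2m}\,\E_D\|\nabla_x\ell\|^2\Big).
\]
For balanced labels the first term can be omitted.
\end{corollary}

\begin{proof}
Jensen's inequality gives $e^{-\alpha b}\le M_y(\alpha)\le1$. Hence $e^{-\alpha\ell}/M(\alpha)\le e^b$ for $\alpha\le1$, which bounds the gradient term in Eq.~\eqref{eq:main}. For the label term, fix $\alpha$ and let $\psi(t)=\log\E_yM_y(\alpha)^t$. Then $\psi''(t)$ is the variance of $\log M_y(\alpha)\in[-\alpha b,0]$ under a reweighting of the labels, so $\psi''\le\alpha^2b^2/4$. Consequently
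\[
\E_y\Big[\frac{M_y}{M}\log\frac{M_y}{M}\Big]=\psi'(1)-\psi(1)=\int_0^1t\,\psi''(t)\,dt\le\frac{\alpha^2b^2}{8},
\]
and $B(w)\le\lambda^2b^2/(8m)$.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:compare}

This section is not needed for Theorem~\ref{thm:main}. We first verify that any proof of the theorem also proves a log-Sobolev inequality, so that a fair comparison must count the proof of that inequality.

\begin{proposition}
Suppose that Eq.~\eqref{eq:original}, with a constant $c>0$ in place of $2$, holds for $m=1$, one class and $x\sim N(0,I)$, in every dimension, for all $\lambda>0$ and all bounded non-negative $C^1$ losses. Then Eq.~\eqref{eq:goal} holds, with $c$ in place of $1/2$, for every bounded $C^1$ function $f$ with bounded gradient.
\end{proposition}

\begin{proof}
We may assume that $f$ is not constant and $\E e^f=1$. Let $A(\alpha)=\E e^{\alpha f}$ and $G(\alpha)=\E[e^{\alpha f}\|\nabla f\|^2]/A(\alpha)$. By strict convexity, $A<1$ on $(0,1)$. On $(\R^d)^N$ define
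\[
T=f(x^1)+\dots+f(x^N),\qquad F=\log(1+e^T),\qquad \ell=\sup F-F .
\]
Jensen's inequality gives $\E F\le\log2$, and $F\ge\max(0,T)$ gives $\E e^{\alpha F}\ge\max(1,A(\alpha)^N)$. Since $\nabla F=e^{T-F}\nabla T$, for $0\le\alpha\le2$ we also have
\[
\E\big[e^{\alpha F}\|\nabla F\|^2\big]\le\E\big[e^{\alpha T}\|\nabla T\|^2\big]=NA(\alpha)^NG(\alpha).
\]
For $1<\lambda\le2$ the hypothesis therefore yields
\[
N\log A(\lambda)-\lambda\log2\le\log\E e^{\lambda(F-\E F)}\le c\lambda N\int_0^\lambda\min\big(1,A(\alpha)^N\big)\,G(\alpha)\,d\alpha .
\]
Divide by $N$ and let $N\to\infty$ to get $\log A(\lambda)\le c\lambda\int_1^\lambda G(\alpha)\,d\alpha$. Dividing by $\lambda-1$ and letting $\lambda\downarrow1$ gives $\E[fe^f]\le c\,G(1)$, as claimed.
\end{proof}

Table~\ref{tab:compare} lists what each route needs besides Step~1 and a final approximation, which they all share. Compared with Gross's route, we keep the tensorization computation and the passage to a derivative, and discard the rest. Compared with the semigroup route, we have no evolution equation to establish, no derivative along a flow to justify, and no integration by parts. The bound comes from a single pointwise inequality, and its constant is the coefficient of $u^2$ in $e^u$.

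\begin{table}[ht]
\centering
\caption{Ingredients used to establish Eq.~\eqref{eq:goal}.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{0.58\textwidth}}
\toprule
Route & Ingredients\\
\midrule
\citet{Gross75} & Two-point inequality, tensorization, Taylor expansion, central limit theorem\\
\citet{Bakry85} & Ornstein--Uhlenbeck semigroup, its generator and long-time limit, integration by parts, gradient commutation, Cauchy--Schwarz\\
\citet{Capitaine97} & Clark--Ocone formula, It\^o's formula, Cauchy--Schwarz\\
\citet{Bobkov00} & Pr\'ekopa--Leindler inequality, expansion of a sup-convolution\\
\citet{Cordero02} & Transport map, its Jacobian equation, integration by parts\\
\midrule
This paper & A telescoping product, $\log u\le u-1$, dominated convergence\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Future Work}

We proved the gradient-norm bound of \citet{Adi20}, in corrected form and with the optimal constant, by deleting one small summand from the Gaussian input. Step~2 uses only that the summands are independent and identically distributed. Given enough integrability, Eq.~\eqref{eq:finite} therefore holds for other infinitely divisible inputs, where jumps will leave finite differences of the loss in the limit. Whether the resulting bounds are informative for deep nets remains to be studied.

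\end{document}
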